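\documentclass[12pt]{article}
\usepackage{enumerate,amsmath,amssymb}
\newcommand{\QED}{\hspace*{\fill}\rule{2.5mm}{2.5mm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\QED\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
{\large\bf Ties among sample minimizers}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The two ends of a quantile gap tie in a sample exactly when a random
walk is at zero. We bound the probability of ties in arbitrary empirical
risk minimization. For any class of losses bounded by one, the
probability that $k+1$ losses, affinely independent at scale $\delta$,
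all come within $\rho$ of the least total loss is at most
$C_k((1+\rho)r_n/\delta^2)^k$. Here $r_n$ is the expected uniform error
of the sample risk. The constant depends on $k$ alone, and the order is
sharp. The bound comes from a Littlewood--Offord inequality for the
maximum of any number of affine functions. For continuous losses we
prove a nonlinear form of P\'olya's theorem. With no convexity, moment
or entropy condition, four affinely independent parameters tie only
finitely often. If a central limit theorem holds and the population
minimizers are two or three affinely independent points, they tie
infinitely often up to a fixed tolerance.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be i.i.d.\ with law $P$, and let $f_\theta$,
$\theta\in\Theta$, be real measurable loss functions. Many estimators
are defined by minimizing $L_n(\theta)=\sum_{i\le n}f_\theta(X_i)$. We
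call
\[M_n(\rho)=\{\theta: L_n(\theta)\le \inf L_n+\rho\},\qquad\rho\ge0,\]
the set of sample minimizers with tolerance $\rho$. When the losses are
integrable, $M$ denotes the set of minimizers of $Ef_\theta(X_1)$.

For the quantile loss, $M$ is the interval between the left and right
quantiles. Hosseini \cite{hosseini} shows that sample quantiles converge
if this interval is a point and oscillate between its ends otherwise.
The oscillation was also found by Feldman and Tucker \cite{ft}. Hosseini
views the result as an extension of the recurrence of coin tossing.
Indeed, $M_n(0)$ covers a gap $M$ exactly when the centered number of
observations on its left is zero. This tie has probability
$O(n^{-1/2})$, and yet for the median it happens infinitely often. We
ask what remains of this for an arbitrary loss. The difficulty is that
the best total loss in a region of $\Theta$ is an infimum of many random
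walks, and a difference of two such infima is not a random walk.

Section \ref{sec-limit} answers the question. Our main result, Theorem
\ref{main}(a), says that for losses bounded by one, a tie among $k+1$
losses that are affinely independent at scale $\delta$ has probability
at most
\[C_k\Big(\frac{(1+\rho)\,r_n}{\delta^2}\Big)^k,\qquad
r_n=E\sup_\theta\Big|\frac{L_n(\theta)}n-Ef_\theta(X_1)\Big|.\]
So each further dimension of a tie costs one factor of the error in the
uniform law of large numbers. No other feature of the class enters, and
the order of the bound is attained.

The closest earlier result for general classes is due to Caponnetto and
Rakhlin \cite{cr}. They show that for Donsker classes the diameter of
$M_n(o(\sqrt n))$ tends to zero in probability, and they obtain a rate
under further entropy and strong approximation hypotheses. The case
$k=1$ of our bound gives the sharp rate without those hypotheses. For
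fixed $\rho$ it shows that the diameter tends to zero for every bounded
Glivenko--Cantelli class. For Gaussian processes, uniqueness of the
maximizer is proved in \cite{kp}. Near ties in Gaussian vectors are
studied in \cite{bfs} and, for several coordinates at once, in
\cite{clusters}. Transferring such bounds by normal approximation costs
an additive error of order $n^{-1/2}$ even for coins, whereas we need
probabilities of order $n^{-k/2}$.

Parts (c) and (d) of the theorem concern continuous losses. With no
condition on $P$, four affinely independent parameters tie only finitely
often. Under a central limit theorem, a finite affinely independent set
$M$ is recovered along a subsequence if and only if it has at most three
points. Sch\"otz \cite{schotz} observed the role of P\'olya's theorem
for coordinatewise medians, where the competing quantities are ordinary
random walks. We also deduce that $M_n(o(\sqrt n))$ can converge to $M$
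only if all population minimizers have the same loss. For Fr\'echet
means this was shown by Evans and Jaffe \cite{ej} for exact minimizers
on finite spaces, and by Blanchard and Jaffe \cite{bj} under moment and
entropy conditions.

The main bound follows from an inequality for random signs, Theorem
\ref{lo}. For linear forms, inequalities of this kind go back to Erd\H os
\cite{erdos} and Hal\'asz \cite{halasz}. A relative of the case $k=1$
for polytopes is due to O'Donnell, Servedio and Tan \cite{ost}. Our proof
has two halves. First we bound the total Monge--Amp\`ere mass of a convex
function on the faces of a cube. This is a discrete analogue of Vitale's
bound \cite{vitale} for the Wills functional. Then we show that a near
tie at a vertex puts mass on adjacent faces of dimension at least $k$.
For this we compare a count of cells in the manner of Wendel
\cite{wendel} with a count of active constraints in the manner of
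Calafiore and Campi \cite{cc}. Parts (c) and (d) use products of chains,
a device that Kleitman \cite{kleitman} used for linear forms.

\section{Limit theory}\label{sec-limit}

We first fix terminology and record the standard results that are used
below. The Euclidean norm is $|\cdot|$, and $[N]=\{1,\ldots,N\}$. Positive
constants $C,c$ may change from line to line. Upper bounds for events
that might not be measurable refer to outer probability.

\begin{definition}
The points $\theta_0,\ldots,\theta_k$ are \emph{affinely independent} if
no combination $\sum_{a=1}^k c_a(f_{\theta_a}-f_{\theta_0})$ with
$c\ne0$ is $P$-a.s.\ constant. They are \emph{$\delta$-independent} if
each such combination has standard deviation at least $\delta|c|$. We
write $T_n(k,\delta,\rho)$ for the event that $M_n(\rho)$ contains $k+1$
points that are $\delta$-independent.
\end{definition}

\begin{definition}
Vectors $t^0,\ldots,t^k\in\R^n$ are \emph{$\Delta$-independent} if
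$|\sum_{a=1}^kc_a(t^a-t^0)|\ge\Delta|c|$ for all $c\in\R^k$.
\end{definition}

\begin{theorem}[Berry--Esseen; see \cite{feller}]
Let $S=\sum Y_i$ be a finite sum of independent centered variables with
$ES^2=\sigma^2>0$. The distribution function of $S/\sigma$ differs from
the standard normal one by at most $C\sigma^{-3}\sum E|Y_i|^3$.
\end{theorem}

\begin{theorem}[Kahane, Hoffmann-J\o rgensen; see \cite{lt}]\label{moments}
Consider finite sums in a normed space, and let $m\ge1$.
\begin{enumerate}
\item For fixed vectors $a_i$ and independent fair signs $\eps_i$,
$W=\|\sum\eps_ia_i\|$ satisfies $(EW^m)^{1/m}\le C\sqrt m\,EW$.
\item For independent centered $Y_i$ with $\|Y_i\|\le1$,
$E\|\sum Y_i\|^m\le C_m(1+E\|\sum Y_i\|)^m$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Symmetric chains; see \cite{btk}]\label{chains}
The cube $\{0,1\}^n$ can be partitioned into
$\binom n{\lfloor n/2\rfloor}$ chains. Each chain runs from a string
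with $l$ ones to a string with $n-l$ ones, for some $l\le n/2$, by
turning one zero into a one at every step.
\end{theorem}

\begin{theorem}[Kochen--Stone; see \cite{ks}]
If $\sum P(E_n)=\infty$, then
\[P(E_n\ i.o.)\ge\limsup_{N\to\infty}
\frac{(\sum_{n\le N}P(E_n))^2}{\sum_{l,n\le N}P(E_l\cap E_n)}.\]
\end{theorem}

We also use the following consequence of H\"older's inequality:
\begin{equation}\label{holder}
E|S|\ge (ES^2)^{3/2}/(ES^4)^{1/2}.
\end{equation}
For fair signs it gives $E|\ip\eps t|\ge|t|/\sqrt3$.

\begin{theorem}[Tie Theorem]\label{main}
Let $k\ge1$.
\begin{enumerate}[a)]
\item Suppose $\Theta$ is countable and $|f_\theta|\le1$. There is a
constant $C_k$, depending only on $k$, such that for all $n\ge1$,
$\rho\ge0$ and $\delta>0$,
\[P(T_n(k,\delta,\rho))\le C_k\Big(\frac{(1+\rho)r_n}{\delta^2}\Big)^k.\]

\item In the setting of (a),
\[E\sup_{\theta,\theta'\in M_n(\rho)}{\rm sd}_P(f_\theta-f_{\theta'})
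\le C\sqrt{(1+\rho)r_n},\]
where an empty supremum is $0$. If $\sum_n((1+\rho_n)r_n)^k<\infty$, then
a.s., for every $\delta>0$, only finitely many of the events
$T_n(k,\delta,\rho_n)$ occur.

\item Suppose only that $\Theta$ is a separable metric space and that
$f_\theta(x)$ is continuous in $\theta$. Affinely independent points
$\theta_0,\ldots,\theta_k$ have open neighborhoods $U_0,\ldots,U_k$ such
that, with $C$ independent of $n$ and $\rho$,
\begin{equation}\label{local}
P(M_n(\rho)\mbox{ meets every }U_a)\le C\Big(\frac{1+\rho}{\sqrt n}\Big)^k.
\end{equation}
If $\sum_n(1+\rho_n)^3n^{-3/2}<\infty$, then a.s., simultaneously for all
affinely independent $\theta_0,\ldots,\theta_3$,
\[\liminf_{n\to\infty}\ \max_{0\le a\le3}{\rm dist}(\theta_a,M_n(\rho_n))>0.\]

\item In the setting of (c), suppose that $\Theta$ is compact, that
$E\sup_\theta|f_\theta(X_1)|<\infty$, and that $(L_n-EL_n)/\sqrt n$
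converges in law in $C(\Theta)$. Let $M$ consist of $k+1$ affinely
independent points. For every large enough constant $\rho$, the Hausdorff
distance $d_H$ satisfies
\[P\Big(\liminf_{n\to\infty}d_H(M_n(\rho),M)=0\Big)=
\begin{cases}1&k\le2,\\0&k\ge3.\end{cases}\]
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}[a)]
\item We deduce this from Theorem \ref{lo} below.
\item For the first claim integrate
$\min\{1,C_1(1+\rho)r_n/\delta^2\}$ over $\delta>0$. For the second apply
the Borel--Cantelli lemma to each rational $\delta$.
\item The bound (\ref{local}) follows from Lemma \ref{gap} below. Take
$k=3$. The boxes $U_0\times\cdots\times U_3$ cover the affinely
independent quadruples, and by separability countably many of them do.
By the Borel--Cantelli lemma, a.s., for each of these boxes and all large
$n$, the set $M_n(\rho_n)$ misses at least one $U_a$. The sets $U_a$ are
open, so the last claim follows.
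\item The case $k\ge3$ is contained in (c). The case $k\le2$ is proved at
the end of the paper.
\end{enumerate}
\end{proof}

\noindent{\bf Remark.} Countability in (a) and (b) only ensures
measurability. If every loss is a pointwise limit of a sequence from a
fixed countable subclass, apply (a) to that subclass with $\rho+1$ and
$\delta/2$. Also $M_{n+1}(\rho)\subset M_n(\rho+2)$. Hence (b) shows that
a new observation moves the loss of any sample minimizer, in expected
standard deviation, by at most $C\sqrt{r_n}$.

\begin{corollary}
In the setting of (c), let $\rho_n=o(\sqrt n)$. If $M$ contains two points
whose losses are not $P$-a.s.\ equal, then
$P(d_H(M_n(\rho_n),M)<\epsilon)\to0$ for some $\epsilon>0$.
\end{corollary}

\begin{proof}
The difference of the two losses has mean zero, so it is not constant.
Apply (\ref{local}) with $k=1$.
\end{proof}

Before proving (a), we look at coins, which show that it cannot be
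improved. Let $X_1$ have $k$ independent coordinates, each equal to $1$
or $-1$ with probability $\delta^2/2$ apiece and to $0$ otherwise. Let
$f_0=0$, and let $f_a$ be the $a$th coordinate. These losses are
$\delta$-independent and $r_n\le k\delta/\sqrt n$. They all lie in
$M_n(\rho)$ when $k$ independent lazy walks are within $\rho/2$ of zero.
For $1+\rho\le\delta\sqrt n$ this has probability of order
$((1+\rho)/(\delta\sqrt n))^k$, as in (a).

For a growing class, take as losses $m$ independent fair $\pm1$ coins,
where $k<m\le\exp(n^{1/4})$ and $n$ is large. Put
$\alpha=\sqrt{(\log m)/n}$, so that $r_n\le C\alpha$. By the local de
Moivre--Laplace theorem, a sum $S$ of $n$ coins has of order $1/\alpha$
values $v$ with $1/(4m)\le P(S\le v)\le1/(2m)$, each of probability of
order $\alpha/m$. Exactly $k+1$ of the sums equal such a $v$, and the
others exceed it, with probability of order $\alpha^{k+1}$. Summing over
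$v$ gives $P(T_n(k,1,0))\ge c\alpha^k$.

We now state the inequality for random signs. Given finitely many
vectors $t^\theta\in\R^n$, not necessarily distinct, and real numbers
$b_\theta$, put
\[h(x)=\max_\theta\,(b_\theta+\ip x{t^\theta}),\qquad
W(x)=\max_\theta|\ip x{t^\theta}|,\qquad w=EW(\eps),\]
where $\eps$ is uniform on $\{-1,1\}^n$. An index is \emph{active} at $x$
if it attains the maximum in $h(x)$. The subdifferential $\partial h(x)$
is the convex hull of the active vectors. By (\ref{holder}),
\begin{equation}\label{radius}
|t|\le\sqrt3\,w\quad\mbox{for all $t$ in the convex hull of the }t^\theta.
\end{equation}

\begin{theorem}[Nonlinear Littlewood--Offord inequality]\label{lo}
Let all $t^\theta$ lie in $[-1,1]^n$. Let $A$ be the event that there are
$k+1$ indices with $b_\theta+\ip\eps{t^\theta}\ge h(\eps)-\rho$ whose
vectors are $\Delta$-independent. Then
\[P(A)\le C_k\Big(\frac{(1+\rho)w}{\Delta^2}\Big)^k.\]
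\end{theorem}

The proof needs two lemmas. For $J\subset[n]$ and $\eta\in\{-1,1\}^n$,
consider the open face
\[F(J,\eta)=\{x:\ |x_j|<1\mbox{ for }j\in J,\ \ x_j=\eta_j\mbox{ for }j\notin J\}.\]
Let $S(J,\eta)\subset\R^J$ be the set of restrictions $t_J$ of the vectors
$t\in\partial h(x)$ with $x\in F(J,\eta)$. It is a finite union of
polytopes. Write $V(J,\eta)$ for its Lebesgue measure.

\begin{lemma}\label{faces}
For arbitrary $t^\theta\in\R^n$ and $1\le m\le n$,
\[\sum_{|J|=m}EV(J,\eps)\le C(8w)^m,\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We may assume $w>0$. Put $\lambda=1/(4w)$, so that $\lambda|t|\le1/2$ in
(\ref{radius}). Let $y$ be uniform on $[-1/\lambda,1/\lambda]^n$, and let
$\zeta$ be its vector of signs. Part 1 of Theorem \ref{moments} gives
$Ee^{\lambda W(\zeta)}\le C$.

Minimize $h(x)-\ip xy$ over $x\in[-1,1]^n$. The minimum is a concave
function of $y$, and $-x$ is a supergradient of it for every minimizer
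$x$. Hence the minimizer is unique for almost every $y$. Let $\Omega(F)$
be the event that the open face $F$ contains a minimizer. These events
are disjoint up to null sets.

Fix $F=F(J,\eta)$ with $|J|=m$, and fix $y_J\in S(J,\eta)$. Choose
$x\in F$ and $t\in\partial h(x)$ with $t_J=y_J$. Suppose that
\begin{equation}\label{box}
\eta_j(y_j-t_j)>0\quad\mbox{for all }j\notin J.
\end{equation}
Then $y-t$ is an outer normal of the cube at $x$, so $\Omega(F)$ occurs.
Moreover $\zeta_jt_j\ge\eta_jt_j$ for $j\notin J$. This is clear if
$\zeta_j=\eta_j$, and otherwise $\eta_jt_j<\eta_jy_j\le0$. For $j\in J$ we
have $\zeta_jt_j=|t_j|$. Therefore
$W(\zeta)\ge\sum_{j\notin J}\eta_jt_j$.

Given $y_J$, the event (\ref{box}) has probability
$\prod_{j\notin J}(1-\lambda\eta_jt_j)/2$. Since $(1-v)e^v\ge e^{-v^2}$
for $|v|\le1/2$,
\[E\big[e^{\lambda W(\zeta)}1_{\Omega(F)}\mid y_J\big]
\ge2^{m-n}e^{-\lambda^2|t|^2}\ge2^{m-n}e^{-1/4}.\]
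Integrate over $y_J\in S(J,\eta)$, and sum over the faces of dimension
$m$. Each $J$ has $2^{n-m}$ faces, so
\[C\ge e^{-1/4}(\lambda/2)^m\sum_{|J|=m}EV(J,\eps).\]
\end{proof}

\begin{lemma}\label{cells}
Let $g_1,\ldots,g_K\in\R^k$ and $\xi_1,\ldots,\xi_K\in\R$ be independent
and standard normal, with $K\ge k$. Let $a_K$ be the probability that some
$x$ with $|x|<1$ satisfies $\ip{g_j}x<\xi_j$ for all $j$. Then
$a_K\ge q_k2^{-K}\binom Kk$, where $q_k>0$ depends only on $k$.
\end{lemma}

\begin{proof}
The hyperplanes $\ip{g_j}x=\xi_j$ are a.s.\ in general position. Changing
the sign of any pair $(g_j,\xi_j)$ preserves the law. So $2^Ka_K$ is the
expected number of cells of the arrangement that meet the open unit
ball. For a generic height function, each vertex is the unique lowest
point of the closure of one adjacent cell. Thus the number of these cells
is at least the number of vertices in the ball. Take $q_k$ to be the
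probability that the first $k$ hyperplanes meet inside the ball.
\end{proof}

\begin{proof}(Theorem \ref{lo})\\
All constants in this proof depend only on $k$. By Lemma \ref{cells} we
can fix $K$ so large that
\begin{equation}\label{chooseK}
e\sum_{m<k}\binom Km2^{m-K}\le a_K/4.
\end{equation}
Next take $\gamma\le1/(2K)$ small enough for Steps 3 and 4.

Changing each $b_\theta$ by at most $1/2$ and replacing $\rho$ by $\rho+1$
can only enlarge $A$. So we may assume that $\rho\ge1$ and that the vector
$b$ avoids finitely many hyperplanes, specified in Step 4. We may also
assume $P(A)>0$, and then $\Delta\le4w$ by (\ref{radius}). Put
\[R=\frac\Delta{2k},\qquad N=\Big\lfloor\frac{\gamma^2R^2}{\rho^2}\Big\rfloor.\]
If $N<1/\gamma$, then $\rho w/\Delta^2\ge\rho/(4\Delta)\ge c$, and there is
nothing to prove. Otherwise put
\[s=\frac R{\sqrt N}\ge\frac\rho\gamma\ge\frac1\gamma,\qquad
u=\frac w{Ns}\le C\frac{\rho w}{\Delta^2}.\]
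It suffices to prove $P(A)\le Cu^k$ when $u\le1$.

\medskip\noindent\emph{Step 1: random blocks.}
Assign each $i\in[n]$ to one of the blocks $B_1,\ldots,B_N$, uniformly and
independently of everything else. Define
\[D_j(t)=\sum_{i\in B_j}\eps_it_i,\qquad
H(x)=\max_\theta\Big(b_\theta+\sum_{j=1}^Nx_jD_j(t^\theta)\Big),\quad x\in\R^N.\]
Then $H(\one)=h(\eps)$, where $\one=(1,\ldots,1)$. Let $F_J$, $S_J$ and
$V_J$ stand for $F(J,\one)$, $S(J,\one)$ and $V(J,\one)$, formed with $H$
in place of $h$.

Multiply all signs in $B_j$ by a new fair sign $\eta_j$, for each $j$.
This preserves the joint law of the signs and blocks, and it turns $V_J$
into $V(J,\eta)$. Apply Lemma \ref{faces} to $H$, then Jensen's inequality
and part 1 of Theorem \ref{moments}. For $1\le m\le K$ we obtain
\[\sum_{|J|=m}EV_J\le C\,EW(\eps)^m\le Cw^m.\]
The blocks are exchangeable, so
\begin{equation}\label{mass}
EV_J\le C(w/N)^{|J|}\qquad(1\le|J|\le K).
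\end{equation}

For $I\subset[K]$ let $B_I=\bigcup_{j\in I}B_j$, and define the events
\[G_I=\Big\{\max_\theta\Big|\sum_{i\notin B_I}\eps_it^\theta_i\Big|\le\gamma Ns\Big\},
\qquad G=\bigcap_{I\subset[K]}G_I.\]
By Jensen's inequality the maximum in $G_I$ has $k$th moment at most
$EW(\eps)^k\le Cw^k$. Hence
\begin{equation}\label{good}
P(G^c)\le Cu^k.
\end{equation}
The event $G_\emptyset$ depends only on $\eps$. In Steps 2--4 we fix
$\eps\in A\cap G_\emptyset$ and write $P_\eps$ for conditional probability.

\medskip\noindent\emph{Step 2: an auxiliary minimization.}
The simplex spanned by the $k+1$ vectors in the definition of $A$
contains a $k$-dimensional ball $\mathcal B$ of radius $R$. This is because
the simplex $\{c\in\R^k:c_a\ge0,\ \sum c_a\le1\}$ has inradius
$1/(k+\sqrt k)\ge1/(2k)$. Choose $\mathcal B$ as a function of $\eps$, and
let $t^\circ$ be its center. With new independent standard normal
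variables $\xi_j$, set
\[y_j=D_j(t^\circ)+s\xi_j,\qquad j\in[K].\]
Let $\mathcal E$ be the event that some $t\in\mathcal B$ satisfies
$D_j(t)<y_j-\rho$ for all $j\in[K]$.

Minimize $\Psi(x)=H(x)-\sum_{j\le K}x_jy_j$ over the points of $[-1,1]^N$
with $x_j=1$ for $j>K$. Every $t\in\mathcal B$ is an average of vectors
whose values at $\eps$ are within $\rho$ of $h(\eps)$. So on $\mathcal E$,
\[\Psi(x)-\Psi(\one)\ge-\rho+\sum_{j\le K}(1-x_j)(y_j-D_j(t))
\ge-\rho+\rho\sum_{j\le K}(1-x_j).\]
A minimizer therefore has no negative coordinate, and it lies in $F_J$ for
some $J\subset[K]$. The optimality conditions give
\begin{equation}\label{cover}
\mathcal E\subset\bigcup_{J\subset[K]}\mathcal E_J.
\end{equation}
Here $\mathcal E_J$ is the event that there are $x\in F_J$ and a
probability vector $\mu$, supported on the indices active in $H(x)$, such
that $t=\sum\mu_\theta t^\theta$ satisfies
\begin{align}
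D_j(t)&=y_j\qquad(j\in J),\label{equal}\\
D_j(t)&\le y_j\qquad(j\in[K]\setminus J).\label{less}
\end{align}

\medskip\noindent\emph{Step 3: a lower bound for $P_\eps(\mathcal E)$.}
Let $e_1,\ldots,e_k$ be an orthonormal basis of the subspace parallel to
$\mathcal B$. Define a $K\times k$ matrix by $\Gamma_{ja}=D_j(Re_a)/s$. The
points $t^\circ\pm Re_a$ lie in the convex hull of the $t^\theta$, so all
coordinates of $Re_a$ lie in $[-1,1]$. Thus $\Gamma$ is a sum of $n$
independent matrices with entries bounded by $1/s\le\gamma$. On
$G_\emptyset$, the entry $\Gamma_{ja}$ has mean $\ip\eps{Re_a}/(Ns)$, of
absolute value at most $\gamma$. Finally,
\[{\rm Cov}(\Gamma_{ja},\Gamma_{j'a'})=1_{a=a'}\,(1_{j=j'}-1/N),
\qquad 1/N\le\gamma.\]
By Lindeberg's theorem, $\Gamma$ tends in law to a standard normal matrix
as $\gamma\to0$, uniformly in all the other data.

Since $\rho/s\le\gamma$, the event $\mathcal E$ occurs if some $|x|<1$
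satisfies $(\Gamma x)_j<\xi_j-\gamma$ for all $j$. This defines an open set
of pairs $(\Gamma,\xi)$, which increases to the set in Lemma \ref{cells}
as $\gamma\downarrow0$. So for $\gamma$ small enough,
\begin{equation}\label{feasible}
P_\eps(\mathcal E)\ge a_K/2.
\end{equation}

\medskip\noindent\emph{Step 4: faces of dimension less than $k$.}
Fix $J\subset[K]$ and put $\ell_\theta=b_\theta+\ip\eps{t^\theta}$. On $F_J$,
\[H(x)=\max_\theta\Big(\ell_\theta-\sum_{j\in J}(1-x_j)D_j(t^\theta)\Big),\]
which involves only the blocks indexed by $J$.

We choose $b$ so that, at every $x\in F_J$, the vectors
$(1,(D_j(t^\theta))_{j\in J})$ with $\theta$ active are linearly
independent. This is possible because a linear relation among them, with
coefficients $v_\theta$, forces $\sum v_\theta\ell_\theta=0$. There are
finitely many choices of signs, blocks, $J$ and a dependent set of
indices. For each choice we fix one relation and exclude the resulting
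hyperplane of vectors $b$.

It follows that (\ref{equal}) determines $\mu$. Indeed, let $(x,\mu)$ and
$(x',\mu')$ both satisfy it, with $x,x'\in F_J$ and with $\mu,\mu'$
supported on the respective active indices. Then
\[\sum\mu'_\theta\ell_\theta\le H(x)+\sum_{j\in J}(1-x_j)y_j=\sum\mu_\theta\ell_\theta,\]
and by symmetry equality holds. So $\mu'$ is also supported on the indices
active at $x$, and linear independence gives $\mu'=\mu$.

Now reveal $(B_j,\xi_j)$ for $j\in J$. Either $\mathcal E_J$ is already
impossible, or its vector $t$ is determined. Reveal the remaining pairs
with $j\le K$ one at a time. Suppose that the pairs in $I\supset J$ are
known, that $G_I$ holds, and that $j$ comes next. Conditionally,
\[D_j(t)-y_j=\sum_{i\notin B_I}\beta_i\,\eps_i(t_i-t^\circ_i)-s\xi_j,\]
where the $\beta_i$ are independent Bernoulli variables of mean
$1/(N-|I|)\le2/N$. This variable has mean at most $4\gamma s$ in absolute
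value and standard deviation at least $s$. The centered Bernoulli terms
are bounded by $2\le2\gamma s$, and the normal term can be split into
arbitrarily small independent pieces. By the Berry--Esseen theorem, the
$j$th inequality in (\ref{less}) has conditional probability at most
$1/2+C\gamma$. For small $\gamma$ this is at most $(1+1/K)/2$. Multiplying
these bounds gives $P_\eps(\mathcal E_J\cap G)\le e\,2^{|J|-K}$. By
(\ref{chooseK}),
\begin{equation}\label{low}
\sum_{|J|<k}P_\eps(\mathcal E_J\cap G)\le a_K/4.
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
From (\ref{cover}), (\ref{feasible}) and (\ref{low}),
\[a_K/4\le P_\eps(G^c)+\sum_{J\subset[K],\,|J|\ge k}P_\eps(\mathcal E_J).\]
On $\mathcal E_J$ we have $y_J\in S_J$. Given the signs and blocks, $y_J$
has density at most $s^{-|J|}$. Hence
\[a_K/4\le P_\eps(G^c)+\sum_{J\subset[K],\,|J|\ge k}s^{-|J|}E(V_J\mid\eps).\]
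This also holds for $\eps\in A\setminus G_\emptyset$, where the first term
on the right is $1$. Integrate over $A$, and use (\ref{mass}) and
(\ref{good}):
\[\frac{a_K}4P(A)\le Cu^k+C\sum_{m=k}^Ku^m\le Cu^k.\]
\end{proof}

We now pass from signs to samples.

\medskip
\begin{proof}(Theorem \ref{main}, part (a))\\
If $T_n=T_n(k,\delta,\rho)$ occurs, it also occurs for every finite
subclass that contains the $k+1$ points. By Fatou's lemma we may therefore
take $\Theta$ finite.

Assume $P(T_n)>0$ and put $v=n\delta^2$. Some difference of two losses has
standard deviation at least $\delta$. Its centered sum $S$ has terms
bounded by $4$, so $ES^4\le3(ES^2)^2+16ES^2$. By (\ref{holder}),
\[2nr_n\ge E|S|\ge v/\sqrt{3v+16}.\]
If $v<128k^2$, then $r_n/\delta^2=nr_n/v$ is bounded below in terms of $k$,
and the claim is trivial. So assume $v\ge128k^2$, which gives $nr_n\ge1$.

Let $X'$ be an independent copy of the sample $X$, and set
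\[t_i^\theta=\frac{f_\theta(X_i')-f_\theta(X_i)}2,\qquad
b_\theta=-\sum_{i\le n}\frac{f_\theta(X_i')+f_\theta(X_i)}2.\]
Then $b_\theta+\ip\one{t^\theta}=-L_n(\theta)$. Let $\mathcal A$ be the
random set of sign vectors for which the event of Theorem \ref{lo} holds
with $\Delta^2=v/8$.

Condition on a sample $X$ for which $T_n$ occurs, and choose the points
$\theta_0,\ldots,\theta_k$ from $X$ alone. The vectors
$Y_i=2(t_i^{\theta_a}-t_i^{\theta_0})_{a=1}^k$ are then independent, with
$|Y_i|^2\le16k$. Second moments dominate covariances, so
$\Sigma=\sum_iE(Y_iY_i^T\mid X)\succeq vI$. In the Hilbert--Schmidt norm,
\[E\Big[\Big\|\sum_i\Sigma^{-1/2}Y_iY_i^T\Sigma^{-1/2}-I\Big\|^2\,\Big|\,X\Big]
\le\sum_iE\big[|\Sigma^{-1/2}Y_i|^4\mid X\big]\le\frac{16k^2}v\le\frac18.\]
So with conditional probability at least $1/2$ we have
$\sum Y_iY_i^T\succeq(v/2)I$, and then $\one\in\mathcal A$. This shows
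$P(T_n)\le2P(\one\in\mathcal A)$.

Exchanging $X_i$ with $X_i'$ preserves the law, fixes $b$, and changes the
sign of the $i$th coordinate of every $t^\theta$. Hence
$P(\one\in\mathcal A)=P(\eps\in\mathcal A)$ for independent fair signs
$\eps$, and $W(\eps)$ has the law of $W(\one)$. Apply Theorem \ref{lo}
given $(X,X')$, and then Jensen's inequality:
\[P(T_n)\le C_k\Big(\frac{1+\rho}v\Big)^kEW(\one)^k.\]
Finally $EW(\one)\le nr_n$, so part 2 of Theorem \ref{moments} gives
$EW(\one)^k\le C_k(nr_n)^k$.
\end{proof}

It remains to treat continuous losses. Here the role of the coin-tossing
sum is played by the vector $Z_n\in\R^k$ with coordinates
\[Z_{n,a}=\inf_{U_a}(b+L_n)-\inf_{U_0}(b+L_n),\qquad a=1,\ldots,k,\]
where $b$ is a fixed continuous function on $\Theta$. We put
$|Z_n|_\infty=\infty$ if one of the infima is infinite. If $b=0$ and
$M_n(\rho)$ meets every $U_a$, then $|Z_n|_\infty\le\rho$. So the next
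lemma proves (\ref{local}) and completes part (c).

\begin{lemma}\label{gap}
In the setting of (c), let $U_a$ be sufficiently small open balls around
affinely independent points $\theta_0,\ldots,\theta_k$. Then
\[P(|Z_n|_\infty\le\rho)\le C(1+\rho)^kn^{-k/2},\]
where $C$ does not depend on $n$, $\rho$ or $b$.
\end{lemma}

\begin{proof}
Put $g=(f_{\theta_a}-f_{\theta_0})_{a=1}^k$. The support of the law of
$g(X_1)$ lies in no affine hyperplane. So it contains points
$v_0,\ldots,v_k$ for which the matrix $\Lambda$ with columns $v_j-v_0$ is
invertible. Let $\|z\|=|\Lambda^{-1}z|_1$, and choose $\kappa>0$ with
$\|z\|\le|z|_\infty/\kappa$ for all $z$. For $j=0,\ldots,k$, let $A_j$ be
the set of $x$ such that
\[|g(x)-v_j|_\infty\le\kappa/8,\qquad
\max_a\sup_{\theta\in U_a}|f_\theta(x)-f_{\theta_a}(x)|\le\kappa/8.\]
By continuity, $P(A_j)>0$ once the balls are small. Let
$P_j=P(\cdot\mid A_j)$. For a small $\pi>0$ we can write
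\[P=\sum_{j=1}^k\pi\,\frac{P_0+P_j}2+(1-k\pi)P',\]
where $P'$ is a probability measure with $P'\ge P/2$.

Generate the sample accordingly. With probability $\pi$, an observation has
type $j$. It then carries a pair $(x^0,x^1)$ with law $P_0\times P_j$, and
a fair bit selects one member of the pair. The other observations are
drawn from $P'$. Condition on everything except the bits. Outside an event
of probability at most $ke^{-cn}$, each type $j$ occurs $n_j\ge\pi n/2$
times.

Turning a bit of type $j$ from $0$ to $1$ changes the infimum over $U_a$
by $f_{\theta_a}(x^1)-f_{\theta_a}(x^0)$, up to an error of $\kappa/4$. In
particular, finiteness of the infima does not depend on the bits, and we
may assume that they are finite. The change in $Z_n$ is then $v_j-v_0$, up
to $3\kappa/4$ in each coordinate. In other words,
\begin{equation}\label{step}
\begin{minipage}{0.8\textwidth}
$\Lambda^{-1}Z_n$ changes by the $j$th unit vector, up to an error of
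$\ell_1$ norm at most $3/4$.
\end{minipage}
\end{equation}

Partition each cube $\{0,1\}^{n_j}$ by Theorem \ref{chains}, and call a
product of $k$ chains a grid. There are at most
$Cn^{-k/2}2^{n_1+\cdots+n_k}$ grids. Take two configurations in one grid
whose numbers of ones differ by $q\in\mathbb Z^k$. They differ in $|q_j|$
bits of type $j$, all in the same direction. By (\ref{step}), their values
of $Z_n$ are at least $|q|_1/4$ apart in the norm $\|\cdot\|$. If both
satisfy $|Z_n|_\infty\le\rho$, then $|q|_1\le8\rho/\kappa$. So each grid
contains at most $(1+16\rho/\kappa)^k$ such configurations, and the lemma
follows.
\end{proof}

\begin{proof}(Theorem \ref{main}, part (d))\\
Keep the notation of the last proof, with $b=0$. Take the balls so small
that the closure of $U_a$ meets $M$ only in $\theta_a$. Let
$E_n=\{\|Z_n\|\le k\}$. We first show that
\begin{equation}\label{lower}
P(E_n)\ge cn^{-k/2}\quad\mbox{for large }n.
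\end{equation}

By the uniform law of large numbers, minimizers of $L_n$ on the closure of
$U_a$ converge to $\theta_a$. Since $\theta_a$ minimizes $EL_n$, asymptotic
equicontinuity gives $\inf_{U_a}L_n=L_n(\theta_a)+o_P(\sqrt n)$. Thus
\begin{equation}\label{linear}
Z_n=\sum_{i\le n}g(X_i)+o_P(\sqrt n).
\end{equation}
Here $g(X_1)$ has mean zero, and it has finite variance by the assumed
central limit theorem.

Let $B$ be the event that, for every $j\in[k]$,
\begin{enumerate}[(i)]
\item $|n_j-\pi n|\le\sqrt n$;
\item the number of ones of type $j$ is within $\sqrt n$ of $n_j/2$;
\item the chain through the bits of type $j$ contains a string with
$\lfloor n_j/2-6\sqrt n\rfloor$ ones.
\end{enumerate}
Given (i), the number of chains as in (iii) is a binomial coefficient of
size at least $c2^{n_j}/\sqrt n$. Each of these chains contains at least
$\sqrt n$ strings as in (ii). Hence $P(B)\ge c$.

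Condition now on types and bits in $B$. The observations are independent,
and the number drawn from each of $P_0,\ldots,P_k,P'$ is within
$O(\sqrt n)$ of its expectation. So $\sum g(X_i)$ has conditional mean
$O(\sqrt n)$. The covariance of $g$ under $P'$ is nonsingular. By the
central limit theorem, $\|\sum g(X_i)\|\le\sqrt n/2$ with conditional
probability bounded below. With (\ref{linear}) we get
$P(B\cap\{\|Z_n\|\le\sqrt n\})\ge c$.

Start from a configuration in this last event. As long as $\|Z_n\|>k$,
some coordinate $j$ of $\Lambda^{-1}Z_n$ exceeds $1$ in absolute value. By
(\ref{step}), one step along the $j$th chain, in the appropriate direction,
lowers $\|Z_n\|$ by at least $1/4$. We reach $E_n$ within $4\sqrt n$ steps,
and by (ii) and (iii) the chains are long enough for this. So every grid
that meets the event also meets $E_n$. By (ii), a grid contains at most
$(2\sqrt n+1)^k$ configurations of the event. This proves (\ref{lower}).

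For $l<n$, apply Lemma \ref{gap} to $X_{l+1},\ldots,X_n$ with $b=L_l$. This
gives
\[P(E_l\cap E_n)\le C\,P(E_l)(n-l)^{-k/2}.\]
Let $k\le2$. Then $\sum n^{-k/2}=\infty$, and the Kochen--Stone theorem
together with (\ref{lower}) gives $P(E_n\ i.o.)>0$. This event is invariant
under finite permutations of the sample, so it has probability one by the
Hewitt--Savage law.

By the uniform law of large numbers,
$\sup_{\theta\in M_n(\rho)}{\rm dist}(\theta,M)\to0$ a.s. In particular,
for large $n$ the minimum of $L_n$ is attained in one of the $U_a$. On
$E_n$, the infima over the $U_a$ differ by at most a constant $\rho_0$. So
for $\rho>\rho_0$ the set $M_n(\rho)$ meets every $U_a$ at all large $n$
for which $E_n$ occurs, and $d_H(M_n(\rho),M)\to0$ along these $n$.
\end{proof}

\end{document}
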